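\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\CC}{\mathcal{C}}

\title{A Short Proof of the Trajectory-Wise Certificate\\
for Finite-Difference Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Hayashi's last-iterate certificate for mirror descent
driven by scaled central differences, with the original hypotheses and
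constants. The difficult step in the known proof is a robust conic dominance
inequality, which is obtained from a dual-cone computation followed by radial
and angular maximizations. We replace this step by one quadratic identity and
the Cauchy--Schwarz inequality. The identity shows that an estimate whose error
is at most $\rho<1$ times its own norm has, after multiplication by
$1-\rho^2$, an error of at most $\rho$ times the norm of the true vector. The
equality case of the same argument yields the exact minimum scaling on a ball
in every dimension.
\end{abstract}

\section{Introduction}

\subsection{Problem setting and contributions}

Mirror descent minimizes a function $f$ by taking steps in the dual coordinate
$\nabla\Phi(\bx)$ of a mirror map $\Phi$. When only function values are
available, the central-difference vector $\mm$ is a natural substitute for the
gradient. For convex $f$, the sampled values also give a radius $R$ with
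$\|\nabla f-\mm\|\le R$. Hayashi \cite{Hayashi} runs mirror descent in the
direction $\alpha\mm$, where
\begin{equation}\label{eq:alpha}
\alpha=\frac{c(\|\mm\|^2-R^2)}{\|\mm\|(c\|\mm\|-R)}
=\frac{1-\rho^2}{1-\rho/c},
\qquad \rho:=\frac{R}{\|\mm\|},
\end{equation}
and $c\in(0,1]$ depends on the condition number of $f$. The procedure stops
when $R\ge c\|\mm\|$. The main result of that paper
\cite[Theorem~6.3 and Corollary~6.2]{Hayashi} concerns runs in which each step
passes a computable test. It bounds the final objective gap by the larger of
two quantities: a term inversely proportional to the sum of the stepsizes, and
the largest gap on an explicit ball around the minimizer.

Most of the work in \cite{Hayashi} goes into showing that
$\alpha\ip{\mm}{\by}\ge\ip{\bxi}{\by}$ whenever $\|\bxi-\mm\|\le R$ and the
cosine between $\bxi$ and $\by$ is at least $c$. The argument there computes a
dual cone, solves a second-order-cone inequality for each fixed $\bxi$, and
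maximizes the resulting threshold, first along rays and then over angles. With
the one-dimensional case, it takes eight lemmas.

Our starting point is that the numerator and the denominator of
$(1-\rho^2)/(1-\rho/c)$ have separate meanings. The numerator changes the
vector against which the error is measured:
\begin{equation}\label{eq:exchange}
\|\bxi-\mm\|\le\rho\|\mm\|
\quad\Longleftrightarrow\quad
\|\bxi-(1-\rho^2)\mm\|\le\rho\|\bxi\|.
\end{equation}
The error bound and the cone condition are then both expressed through
$\|\bxi\|$, and the Cauchy--Schwarz inequality combines them to give the
denominator. This has two consequences.
\begin{enumerate}
\item The dominance inequality has a two-display proof, valid in all
dimensions at once, with no optimization problem to solve. Together with
standard estimates, which we prove in full, it gives the whole certificate
(Theorem~\ref{thm:main}).
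\item The exact ball theorem \cite[Theorem~A.1]{Hayashi} is no longer needed
for the certificate. It follows separately from the equality case and the
intermediate value theorem (Theorem~\ref{thm:exact}).
\end{enumerate}

\subsection{Relation to existing work}

The algorithm and all theorems stated below are due to Hayashi \cite{Hayashi},
whose proof is the only earlier one we know. No result of that paper is used
as an input.

The equivalence \eqref{eq:exchange} is classical geometry: it describes a ball
as a region bounded by a sphere of Apollonius. In the plane it is also the
formula for the inversion of a disk, a device that Ryu, Hannah, and Yin
\cite{RHY} use systematically to prove operator inequalities. Its two sides
are familiar models of inexact gradients. Error relative to the estimate
appears in Carter's analysis of trust-region methods \cite{Carter}. Error
relative to the true gradient is studied in \cite{dKGT,UV} and, for finite
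differences, in \cite{BCCS}. Our contribution is the observation that passing
from the first model to the second solves the conic dominance problem with the
optimal constant.

The other ingredients are standard. We telescope with the three-point identity
of Chen and Teboulle \cite{CT}, as in the theory of relative smoothness
\cite{BBT,LFN}. Hayashi points out the analogy with this identity, but works
with an auxiliary functional and convex conjugates; a direct application makes
both unnecessary. For the angle between the gradient and the displacement from
the minimizer, we keep the averaged Hessian of \cite{Hayashi}. In place of the
Kantorovich inequality, we derive the well-known estimate
\cite[Theorem~2.1.12]{Nesterov} from it. The enclosure of the gradient by
secant slopes is also taken from \cite{Hayashi}.

\subsection{Organization}

Section~\ref{sec:md} states the certificate for a general vector field.
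Section~\ref{sec:fd} describes the finite-difference procedure and states the
dominance inequality and the main theorem.
Sections~\ref{sec:pf-md}--\ref{sec:pf-main} prove these three results, and
Section~\ref{sec:disc} discusses their scope. The appendix treats the
optimality of the scaling.

\section{Generalized Mirror Descent}\label{sec:md}

Throughout, $\|\cdot\|$ is the Euclidean norm on $\mathbb{R}^d$, and
$\BB(\mm,R)$ is the closed ball with center $\mm$ and radius $R$. Let $\Phi$
be a Legendre function and $\Omega$ a vector field. Write
\begin{align*}
D_\Phi(\bz\|\bx)&:=\Phi(\bz)-\Phi(\bx)-\ip{\nabla\Phi(\bx)}{\bz-\bx}\ge0,\\
D_{f,\Omega}(\bz\|\bx)&:=f(\bz)-f(\bx)-\ip{\Omega(\bx)}{\bz-\bx}.
\end{align*}
The iterates lie in $\operatorname{int}\operatorname{dom}\Phi$ and obey
\begin{equation}\label{eq:update}
\nabla\Phi(\bx_{j+1})=\nabla\Phi(\bx_j)-\eta_j\Omega(\bx_j),
\end{equation}
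where $\eta_j>0$ is any stepsize for which the update is defined. A step
satisfies the \emph{trajectory-wise generalized relative-smoothness condition}
if
\begin{equation}\label{eq:RS}
\eta_jD_{f,\Omega}(\bx_{j+1}\|\bx_j)\le D_\Phi(\bx_{j+1}\|\bx_j).
\end{equation}
Let $\bx_*$ minimize $f$ over a set $\mathcal K$. The \emph{generalized
star-convexity inequality} at $\bx$ is
\begin{equation}\label{eq:star}
\ip{\Omega(\bx)}{\bx-\bx_*}\ge f(\bx)-f(\bx_*).
\end{equation}
We abbreviate the rate term and the error floor of a set $U$ by
\[
B_t:=\frac{D_\Phi(\bx_*\|\bx_1)}{\sum_{j=1}^{t-1}\eta_j},
\qquad
E(U):=\sup_{\bx\in U}\bigl(f(\bx)-f(\bx_*)\bigr).
\]

\begin{theorem}[General certificate; {\cite[Theorem~2.2]{Hayashi}}]
\label{thm:md}
Let $t\ge2$, and let $\bx_1,\dots,\bx_t\in\mathcal K$ satisfy
\eqref{eq:update} and \eqref{eq:RS} for $j<t$.
\begin{enumerate}
\item[(i)] If \eqref{eq:star} holds at $\bx_1,\dots,\bx_{t-1}$, then
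$f(\bx_t)-f(\bx_*)\le B_t$.
\item[(ii)] If $\bx_*\in U\subset\mathcal K$ and \eqref{eq:star} holds on
$\mathcal K\setminus U$, then $f(\bx_t)-f(\bx_*)\le\max\{B_t,E(U)\}$.
\end{enumerate}
\end{theorem}

\section{Deterministic Finite-Difference Mirror Descent}\label{sec:fd}

\subsection{Vector field and stopping rule}

Fix $\epsilon>0$ and $c\in(0,1]$. With $\be_1,\dots,\be_d$ the standard basis,
let $\mm(\bx)$ and $\rr(\bx)$ have the components
\[
m_i(\bx):=\frac{f(\bx+\epsilon\be_i)-f(\bx-\epsilon\be_i)}{2\epsilon},
\qquad
r_i(\bx):=\frac{f(\bx+\epsilon\be_i)+f(\bx-\epsilon\be_i)-2f(\bx)}{2\epsilon}.
\]
Put $R(\bx):=\|\rr(\bx)\|$. The exceptional set is
\[
V_{\epsilon,c}:=\{\bx: c\|\mm(\bx)\|\le R(\bx)\}.
\]
Outside this set, let $\Omega_{\epsilon,c}(\bx):=\alpha(\bx)\mm(\bx)$, where
$\alpha(\bx)$ is \eqref{eq:alpha} evaluated at $\mm(\bx)$ and $R(\bx)$. The
procedure applies \eqref{eq:update} with $\Omega=\Omega_{\epsilon,c}$ until an
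iterate lies in $V_{\epsilon,c}$. Its output $\widehat\bx_t$ is that iterate
if its index is at most $t$, and is $\bx_t$ otherwise.

\subsection{Robust conic dominance}

For $\bxi\ne0$, let
$\CC(\bxi,c):=\{\by:\ip{\bxi}{\by}\ge c\|\bxi\|\|\by\|\}$. The next theorem
will transfer \eqref{eq:star} from $\nabla f$ to $\Omega_{\epsilon,c}$.

\begin{theorem}[Dominance on a ball]\label{thm:dom}
Let $d\ge1$, $c\in(0,1]$, and $0\le R<c\|\mm\|$, and define $\alpha$ by
\eqref{eq:alpha}. Then
\begin{equation}\label{eq:dom}
\alpha\ip{\mm}{\by}\ge\ip{\bxi}{\by}
\qquad\text{for all }\bxi\in\BB(\mm,R)\text{ and }\by\in\CC(\bxi,c).
\end{equation}
\end{theorem}

A coordinate box with center $\mm$ and half-width vector $\rr$ lies in
$\BB(\mm,\|\rr\|)$, so this includes the box inequality of
\cite[Theorem~A.2]{Hayashi}.

\subsection{Certified convergence guarantee}

The main theorem collects
\cite[Theorems~6.3 and~6.4 and Corollary~6.2]{Hayashi}.

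\begin{theorem}[Finite-difference certificate]\label{thm:main}
Let $f\in C^2(\mathbb{R}^d)$ satisfy $\mu I\preceq\nabla^2f\preceq LI$
everywhere, where $0<\mu\le L$, and let $\bx_*$ be its minimizer. Set
\[
c:=\frac{2\sqrt{\mu L}}{\mu+L},
\qquad
N_\epsilon:=\BB\Bigl(\bx_*,\,
\frac{L}{2\mu}\Bigl(1+\frac1c\Bigr)\epsilon\sqrt d\Bigr).
\]
Then $\bx_*\in V_{\epsilon,c}\subset N_\epsilon$. Let $t\ge2$, and suppose
that each step taken by the procedure satisfies \eqref{eq:RS}. The gap
$f(\widehat\bx_t)-f(\bx_*)$ is at most $E(V_{\epsilon,c})$ if the procedure
stops by index $t$, and at most $B_t$ if it does not. In particular,
\begin{equation}\label{eq:main}
f(\widehat\bx_t)-f(\bx_*)\le
\max\left\{\frac{D_\Phi(\bx_*\|\bx_1)}{\sum_{j=1}^{t-1}\eta_j},\;
\max_{\bx\in N_\epsilon}\bigl(f(\bx)-f(\bx_*)\bigr)\right\},
\end{equation}
with the first entry dropped for a stopped run.
\end{theorem}

\section{Proof of Theorem~\ref{thm:md}}\label{sec:pf-md}

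Let $\bz\in\operatorname{dom}\Phi$. Expanding the three divergences below and
using \eqref{eq:update}, and then applying \eqref{eq:RS}, we get
\begin{align}
D_\Phi(\bz\|\bx_j)-D_\Phi(\bz\|\bx_{j+1})
&=D_\Phi(\bx_{j+1}\|\bx_j)+\eta_j\ip{\Omega(\bx_j)}{\bx_{j+1}-\bz}\notag\\
&\ge\eta_j\bigl(f(\bx_{j+1})-f(\bx_j)+\ip{\Omega(\bx_j)}{\bx_j-\bz}\bigr).
\label{eq:step}
\end{align}
For $\bz=\bx_j$ the left side is nonpositive, so $f(\bx_{j+1})\le f(\bx_j)$.

For (i), we may assume $\bx_*\in\operatorname{dom}\Phi$, since otherwise
$B_t=\infty$. Take $\bz=\bx_*$. By \eqref{eq:star} and monotonicity, the right
side of \eqref{eq:step} is at least $\eta_j(f(\bx_t)-f(\bx_*))$. Summing over
$j<t$ and using $D_\Phi(\bx_*\|\bx_t)\ge0$ proves (i).

For (ii), either (i) applies or some $\bx_j$ lies in $U$. In the latter case,
$f(\bx_t)-f(\bx_*)\le f(\bx_j)-f(\bx_*)\le E(U)$. \qed

\section{Proof of Theorem~\ref{thm:dom}}\label{sec:pf-dom}

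Recall that $\rho=R/\|\mm\|<c\le1$, and put $\bw:=\bxi-(1-\rho^2)\mm$. Then
\begin{equation}\label{eq:identity}
\|\bw\|^2-\rho^2\|\bxi\|^2=(1-\rho^2)\bigl(\|\bxi-\mm\|^2-R^2\bigr),
\end{equation}
because both sides expand to
$(1-\rho^2)\bigl(\|\bxi\|^2-2\ip{\bxi}{\mm}+(1-\rho^2)\|\mm\|^2\bigr)$.
Thus $\|\bw\|\le\rho\|\bxi\|$ for $\bxi\in\BB(\mm,R)$. For
$\by\in\CC(\bxi,c)$, the Cauchy--Schwarz inequality and the definition of the
cone now give
\begin{equation}\label{eq:chain}
(1-\rho^2)\ip{\mm}{\by}
=\ip{\bxi}{\by}-\ip{\bw}{\by}
\ge\ip{\bxi}{\by}-\rho\|\bxi\|\|\by\|
\ge\Bigl(1-\frac\rho c\Bigr)\ip{\bxi}{\by}.
\end{equation}
Division by $1-\rho/c>0$ yields \eqref{eq:dom}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{sec:pf-main}

Fix $\bx$, put $\bg:=\nabla f(\bx)$ and $\bv:=\bx-\bx_*$, and suppress the
argument $\bx$ in $\mm$, $\rr$, $R$, and $\alpha$.

\medskip\noindent\textbf{Step 1: Two estimates for the gradient.}
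The backward and forward secant slopes in direction $\be_i$ are $m_i-r_i$ and
$m_i+r_i$, and by convexity $g_i$ lies between them. Adding the two Taylor
bounds
$f(\bx\pm\epsilon\be_i)\le f(\bx)\pm\epsilon g_i+L\epsilon^2/2$ gives
$r_i\le L\epsilon/2$. Hence
\begin{equation}\label{eq:error}
\|\bg-\mm\|\le R\le\tfrac12L\epsilon\sqrt d.
\end{equation}
Since $\nabla f(\bx_*)=0$, we have $\bg=H\bv$, where
$H:=\int_0^1\nabla^2f(\bx_*+s\bv)\,ds$ is symmetric with spectrum in
$[\mu,L]$. Therefore $\|\bg\|\ge\mu\|\bv\|$ and $(LI-H)(H-\mu I)\succeq0$.
Evaluating this quadratic form at $\bv$ gives
\begin{equation}\label{eq:angle}
(\mu+L)\ip{\bg}{\bv}\ge\|\bg\|^2+\mu L\|\bv\|^2
\ge2\sqrt{\mu L}\,\|\bg\|\|\bv\|.
\end{equation}

\medskip\noindent\textbf{Step 2: Inside the exceptional set.}
At $\bx=\bx_*$, \eqref{eq:error} gives $\|\mm\|\le R$, so
$\bx_*\in V_{\epsilon,c}$. At any $\bx\in V_{\epsilon,c}$, it gives
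\[
\mu\|\bv\|\le\|\bg\|\le\|\mm\|+R\le\Bigl(1+\frac1c\Bigr)R
\le\frac L2\Bigl(1+\frac1c\Bigr)\epsilon\sqrt d.
\]
Thus $V_{\epsilon,c}\subset N_\epsilon$. The output of a stopped run lies in
$V_{\epsilon,c}$, so its gap is at most $E(V_{\epsilon,c})\le E(N_\epsilon)$.

\medskip\noindent\textbf{Step 3: Outside the exceptional set.}
If $\bx\notin V_{\epsilon,c}$, then $R<c\|\mm\|$. Moreover,
$\bg\in\BB(\mm,R)$ by \eqref{eq:error} and $\bv\in\CC(\bg,c)$ by
\eqref{eq:angle}. Theorem~\ref{thm:dom} and convexity give
\[
\ip{\Omega_{\epsilon,c}(\bx)}{\bv}=\alpha\ip{\mm}{\bv}
\ge\ip{\bg}{\bv}\ge f(\bx)-f(\bx_*).
\]
So \eqref{eq:star} holds at every iterate of a run that has not stopped, and
Theorem~\ref{thm:md}(i) with $\mathcal K=\mathbb{R}^d$ bounds its gap by
$B_t$. Together with Step~2, this proves \eqref{eq:main}. \qed

\section{Discussion and Conclusions}\label{sec:disc}

\subsection{Why no maximization is needed}

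A direct use of $\|\bxi-\mm\|\le R$ gives
$\ip{\mm}{\by}\ge\bigl(1-R/(c\|\bxi\|)\bigr)\ip{\bxi}{\by}$ on the cone. The
factor varies with $\bxi$, and its minimum over the ball is nonpositive once
$\rho\ge c/(1+c)$. This estimate therefore cannot cover the full range
$\rho<c$. After $\mm$ is multiplied by $1-\rho^2$, the relative error
$\|\bw\|/\|\bxi\|$ equals $\rho$ on the entire boundary sphere, by
\eqref{eq:identity}. One estimate then serves all boundary points, and the
worst of them never has to be located.

\subsection{Limitations}

As in \cite{Hayashi}, the certificate is conditional on \eqref{eq:RS}. It does
not assert that a stepsize passing this test exists at every point, or that
the sum of the stepsizes diverges. The pointwise stepsize criterion of
\cite[Theorem~5.1]{Hayashi} and the relation to Arimoto--Blahut iterations are
separate results. The certificate does not depend on them, and we have not
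revisited them.

\appendix

\section{The exact ball theorem}

The equality case of \eqref{eq:chain} shows that the scaling is optimal. Call
$a>0$ \emph{feasible} if \eqref{eq:dom} holds with $a$ in place of $\alpha$.

\begin{theorem}[Minimum scaling; {\cite[Theorem~A.1]{Hayashi}}]
\label{thm:exact}
Under the hypotheses of Theorem~\ref{thm:dom}, the least feasible number is
$\alpha$ if $d\ge2$, and is $1+\rho\le\alpha$ if $d=1$.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:dom} shows that $\alpha$ is feasible. The pair
$\bxi=(1+\rho)\mm$, $\by=\mm$ shows that every feasible number is at least
$1+\rho$. This settles the case $\rho=0$, where $\alpha=1$. If $d=1$, then
$\CC(\bxi,c)=\CC(\bxi,1)$, so Theorem~\ref{thm:dom} with $c=1$ shows that
$(1-\rho^2)/(1-\rho)=1+\rho$ is feasible.

Now let $d\ge2$ and $\rho>0$. The sphere $\|\bxi-\mm\|=R$ is connected and
avoids the origin. On it, $\bw=\bxi-(1-\rho^2)\mm$ satisfies
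$\|\bw\|=\rho\|\bxi\|>0$ by \eqref{eq:identity}. At the two points
$\bxi=(1\pm\rho)\mm$ we have $\bw=\pm\rho\,\bxi$. Hence the continuous
function $\ip{\bxi}{\bw}/(\|\bxi\|\|\bw\|)$ takes the values $1$ and $-1$ on
the sphere, and so it equals $c$ at some $\bxi$. For this $\bxi$, take
$\by:=\bw\in\CC(\bxi,c)$. Both inequalities in \eqref{eq:chain} are then
equalities, so
\[
\alpha\ip{\mm}{\by}=\ip{\bxi}{\by}=c\|\bxi\|\|\bw\|>0.
\]
Thus no number smaller than $\alpha$ is feasible.
\end{proof}

\end{document}
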